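\documentclass[11pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\JJ}{\mathsf{J}}
\newcommand{\mmax}{\overline{m}}
\newcommand{\mmin}{\underline{m}}

\begin{document}
\title{Linear-quadratic Gaussian Games with Observed Actions:\\ How Much Must a Player Remember?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
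We consider two players who control a time-invariant linear Gaussian system of dimension $n$ over $T$ rounds. Each player measures the state privately and with noise, sees the opponent's actions, and applies a gain of rank $m$ to her state estimate. We show that for every invertible transition matrix, every such sequence of gains and almost every choice of noise covariances, the smallest continuous sufficient statistic after $t$ rounds has dimension exactly $\min\{(n-m)t,\,m(T-t)\}$, where past actions may be consulted for free. Under the same conditions the chain of beliefs about beliefs has length exactly $1+\lceil (n-m)t/n\rceil$. For constant gains of unequal ranks we determine the dimension to within $n$. Consequently, when both actions have dimension below $n$, the belief correction of Hambly, Xu and Yang cannot in general be made exact by adding any fixed number of variables. The results apply to the unique linear Nash equilibrium outcome of a tracking game. We illustrate them with an explicit two-factor example in which both formulas hold for every horizon.
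\end{abstract}

\section{Introduction}

In many negotiations the parties know more than their offers can express. The value of a mine, for example, depends on ore grades, energy costs and demand. A buyer and a seller may each follow all of these factors, but each quotes only one number per round. Every quote is evidence for the other side, and it is itself shaped by the earlier quotes. It is natural to ask how much of her own past information a party must keep in order to read this exchange correctly.

For a single decision maker in a linear Gaussian model, the Kalman filter compresses the history into a {\it sufficient statistic} with the dimension of the state. Statistics of fixed dimension are also known when the players' types are independent \cite{vasal}, and when one controller's information contains the other's \cite{lessard}. With correlated private signals, a player has to estimate her opponent's estimate, his estimate of hers, and so on. Heydaribeni and Anastasopoulos \cite{ha} showed that this chain stops at its second step if the hidden state is static and the signals are conditionally independent.

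Hambly, Xu and Yang \cite{hxy} consider a moving state in $\RR^n$. Each player applies a gain to her estimate and uses the opponent's last action to correct that estimate. Their Theorem 2.4 gives an $n$-dimensional recursion, and their Remark 2.5 concludes that the chain again stops at the second step. Both statements are made for actions that reveal the estimate, and also for actions of dimension below $n$. The second case is the subject of this paper. We explain in Section~\ref{sec:cond} that the derivation in \cite{hxy} does not cover it. This leaves the question of how far the recursion has to be enlarged.

There are reasons to expect difficulty. In the literature following Townsend \cite{townsend}, particular stationary market equilibria with endogenous signals have been shown to have no finite state representation \cite{mr,ht,cj}. For games with unobserved actions, Guan, Shames and Summers \cite{gss} construct best responses whose dimension increases at every iteration, and Babichenko \cite{bab} takes the estimate of the whole noise path as the state. The impossibility results concern specific infinite-horizon models, and the constructions are not shown to be minimal. We know of no earlier result that determines the minimal dimension, or its rate of growth, for two players who learn about a moving state from each other's low-dimensional actions.

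\paragraph{Our Contributions.} We determine this dimension in Theorem~\ref{thm:main}. Fix any invertible transition matrix and any sequence of gains of rank $m$. For almost all time-invariant noise covariances, a continuous sufficient statistic after $t$ of $T$ rounds needs exactly
\[
\min\{(n-m)t,\ m(T-t)\}
\]
coordinates in addition to the public record of actions. By then a player has received $nt$ numbers and disclosed $mt$ of them. So during the first $mT/n$ rounds she can forget nothing. The same theorem shows that the belief chain has length exactly $1+\lceil (n-m)t/n\rceil$. It stops only when it encodes the player's entire history. For constant gains of unequal ranks we find the dimension to within $n$. Generically, it is bounded if and only if one of the gains has rank $n$.

In Theorem~\ref{thm:nash} we show that these policies give the unique linear Nash equilibrium outcome of a tracking game. For a fixed horizon, the dimension bound persists in sufficiently accurate approximate linear equilibria, and in an equilibrium of every game with sufficiently close costs. Finally, Theorem~\ref{thm:example} gives explicit covariances for the two-factor bargaining model of \cite{hxy} at which both formulas hold for all $t$ and $T$.

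The proof expresses both quantities through ranks, as in realization theory \cite{hk}. These ranks are maximal for almost all covariances once they are maximal at one point, and that point may be complex and degenerate. The main step is to degenerate every system to a single case which can be solved on a rational curve. There the question is one of normality in Hermite--Pad\'e approximation, and we use the classical device of counting zeros on the curve; see \cite{mahler,nuttall} for background.

\section{Problem Set-up}

We work with a time-invariant version of the model in \cite{hxy}. Throughout, $i\in\{P,E\}$ is a player and $j$ is her opponent. The state $x_t\in\RR^n$ and the actions $u^i_t\in\RR^{m_i}$ satisfy
\begin{equation}
x_{t+1}=Ax_t+B^Pu^P_t+B^Eu^E_t+w_t,\qquad w_t\sim\mathcal N(0,W).
\end{equation}
The rounds are $t=0,\dots,T-1$, and $u_{<t}$ denotes the actions of both players before round $t$.

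\paragraph{Information Structure.} Before acting in round $t$, player $i$ observes
\begin{equation}
z^i_t=x_t+w^i_t,\qquad w^i_t\sim\mathcal N(0,G^i).
\end{equation}
Her information is $\HH^i_t=(z^i_{\le t},u_{<t})$. The noises and $x_0$ are independent. The prior of $x_0$ is either centred Gaussian with precision matrix $\Omega_0\succ0$, or flat, in which case we put $\Omega_0=0$. The flat prior gives the initial beliefs of \cite[(2.16)--(2.17)]{hxy}, with $\widehat x^i_0=z^i_0$ and $W^i_0=G^i$. All posteriors are proper in both cases.

\paragraph{Policies.} A profile is {\it linear} if each $u^i_t$ is a linear function of $\HH^i_t$. A {\it feedback profile} with gains $F^i_t\in\RR^{m_i\times n}$ is defined recursively by
\begin{equation}\label{eq:feedback}
u^i_t=F^i_t\widehat x^i_t+(\text{a linear function of }u_{<t}),\qquad \widehat x^i_t=\EE[x_t\,|\,\HH^i_t].
\end{equation}
The second term allows for feedback on public quantities such as standing offers. Costs will not be needed until Section~\ref{sec:nash}.

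\begin{Assumption}[Parameters and Gains]\label{ass}
For $i=P,E$,
\begin{enumerate}
\item $A$ is invertible, and $W$ and $G^i$ are positive definite;
\item $F^i_t$ has rank $m_i$ for all $t\ge0$, where $1\le m_i\le n$;
\item if $m_P\ne m_E$, the row space of $F^i_t$ does not depend on $t$.
\end{enumerate}
\end{Assumption}

\subsection{Sufficient Statistics and the Belief Chain}

In the following definitions, identities are required to hold for all values of the signals.

\begin{Definition}
Fix a linear profile and $1\le t<T$.
\begin{enumerate}
\item A {\it sufficient statistic} for player $i$ after $t$ rounds is a continuous function $\sigma=\sigma(z^i_{<t},u_{<t})\in\RR^d$ such that, for $t\le s<T$, the action $u^i_s$ is a function of $\sigma$, $z^i_t,\dots,z^i_s$ and $u_{<s}$. The least possible $d$ is denoted by $d^i(t,T)$.
\item Put $\widehat x^{i,1}_t=\widehat x^i_t$ and $\widehat x^{i,l+1}_t=\EE[\widehat x^{j,l}_t\,|\,\HH^i_t]$. The {\it length} $\lambda(t)$ of the belief chain is the least $l\ge1$ such that, for both players, $\widehat x^{i,l+1}_t$ is a function of $\widehat x^{i,1}_t,\dots,\widehat x^{i,l}_t$ and $u_{<t}$.
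\end{enumerate}
\end{Definition}

Continuity prevents several numbers from being packed into the digits of one. A chain that stops at the second step has $\lambda(t)=1$. We write
\[
\mmax=\max(m_P,m_E),\qquad \mmin=\min(m_P,m_E),\qquad q=n-\mmax,\qquad D(t,T)=\min\{qt,\ \mmin\,(T-t)\}.
\]

\begin{Theorem}[Minimal Sufficient Statistics in Two-player Games]\label{thm:main}
Fix $A$, $B^P$, $B^E$, the prior and the gains, subject to Assumption~\ref{ass}. For all positive definite $(W,G^P,G^E)$ outside a set of Lebesgue measure zero, the feedback profile has the following properties for all $1\le t<T$ and $i=P,E$.
\begin{itemize}
\item[(i)] If $m_P=m_E=m$, then
\[
d^i(t,T)=\min\{(n-m)t,\ m(T-t)\},\qquad \lambda(t)=1+\Big\lceil\frac{(n-m)t}{n}\Big\rceil .
\]
\item[(ii)] In general,
\[
D(t,T)\le d^i(t,T)\le D(t,T)+n,\qquad 1+\Big\lceil\frac{qt}{n}\Big\rceil\le\lambda(t)\le 2+\Big\lceil\frac{qt}{q+\mmin}\Big\rceil .
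\]
\end{itemize}
The upper bounds on $d^i(t,T)$ hold for all positive definite covariances.
\end{Theorem}

\begin{Remark}\label{rem:main}
\begin{enumerate}
\item The state of any continuous recursive filter that implements \eqref{eq:feedback} is a sufficient statistic. In case (i), its dimension must therefore reach $m(n-m)T/n-O(1)$.
\item The Riccati gains of \cite[Section 3.2]{hxy} do not depend on the covariances. For each horizon the theorem applies to them whenever Assumption~\ref{ass} holds.
\item The static state of \cite{ha} corresponds to $A=I$ and $W=0$. If $\mmax<n$, arbitrarily small process noise can make the length of the chain grow linearly in time.
\item The exceptional set can be non-empty. Suppose that $A$, $\Omega_0$ and all covariances are multiples of $I$, and that all gains have the same row space. The component of the uncontrolled state orthogonal to that space is then independent of the rest and is ignored, so $d^i=0$. Some condition on $A$ is also needed, since $A=0$ gives $d^i=0$.
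\end{enumerate}
\end{Remark}

We prove the upper bounds on $d^i$ in the next subsection, and the rest in Section~\ref{sec:lower}.

\subsection{Conditional Expectations and Ranks}\label{sec:cond}

We first remove the controls. Let $\xi_0=x_0$, $\xi_{t+1}=A\xi_t+w_t$ and $\zeta^i_t=\xi_t+w^i_t$. Then $x_t-\xi_t=z^i_t-\zeta^i_t$ is a linear function of $u_{<t}$. By induction on $s$, every linear profile has {\it weights} $\alpha^i_s[r]\in\RR^{n\times m_i}$ such that
\begin{equation}\label{eq:weights}
u^i_s=b^i_s+(\text{a linear function of }b_{<s}),\qquad b^i_s=\sum_{r\le s}\alpha^i_s[r]^\top\zeta^i_r,
\end{equation}
where $b_{<s}=(b^P_{<s},b^E_{<s})$. The records $u_{<s}$ and $b_{<s}$ determine each other linearly, and $\HH^i_s$ is equivalent to $(\zeta^i_{\le s},b^j_{<s})$. Put $\alpha^i_s[r]=0$ for $r>s$, and define the block matrices
\[
M^i_{t,T}=\big(\alpha^i_s[r]\big)_{0\le r<t,\ 0\le s<T}\in\RR^{nt\times m_iT},\qquad R^i_s=M^i_{s+1,s}.
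\]
Thus $b^i_{<s}=(R^i_s)^\top\zeta^i_{\le s}$.

\begin{Lemma}\label{lem:rank}
For every linear profile and every choice of weights, $d^i(t,T)=\rank M^i_{t,T}-\rank M^i_{t,t}$.
\end{Lemma}

\begin{proof}
Let $d$ be the right-hand side. Choose $d$ columns of $M^i_{t,T}$ which, together with $M^i_{t,t}$, span its column space. Let $\sigma^i\in\RR^d$ consist of their inner products with $\zeta^i_{<t}$. Then
\begin{equation}\label{eq:linstat}
b^i_s\ \text{ is a linear function of }\ \sigma^i,\ b^i_{<t},\ \zeta^i_t,\dots,\zeta^i_s\qquad(t\le s<T),
\end{equation}
so $\sigma^i$ is sufficient.

Conversely, let $\sigma$ be sufficient. Consider two paths of $(\zeta^P,\zeta^E)$ that differ only in $\zeta^i_{<t}$ and give the same $u_{<t}$ and the same $\sigma$. By induction on $s$, they give the same actions of both players in every round. Hence they give the same $b^i_{<T}$, and their difference lies in $\ker (M^i_{t,T})^\top$. Now set all other signals $\zeta$ to zero, and let $\zeta^i_{<t}$ range over a complement of $\ker(M^i_{t,T})^\top$ in $\ker(M^i_{t,t})^\top$. On this $d$-dimensional space $u_{<t}=0$, so $\sigma$ is continuous and injective there. By invariance of domain it has at least $d$ coordinates.
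\end{proof}

If $\rank M^i_{t,T}=nt$, the proof shows that $\sigma$ and $u_{<t}$ determine all of $z^i_{<t}$, even without continuity. This is the sense in which nothing can be forgotten.

We next compute the weights of a feedback profile. Put $\Omega=W^{-1}$ and $N=A^\top\Omega$. The prior precision $L_s$ of $\xi_{\le s}$ is the matrix of the quadratic form
\[
\xi_0^\top\Omega_0\xi_0+\sum_{r<s}(\xi_{r+1}-A\xi_r)^\top\Omega(\xi_{r+1}-A\xi_r).
\]
It is block tridiagonal, with $-N$ above the diagonal and $-N^\top$ below it. Matrices of size $n\times n$ act on $\RR^{n(s+1)}$ block by block, and $\iota_s:\RR^n\to\RR^{n(s+1)}$ is the inclusion of the last block.

\begin{Proposition}[Exact Information Correction]\label{prop:filter}
The feedback profile has weights given by the following recursion. For $R=R^j_s$ and $a\in\RR^{n(s+1)}$, the system
\begin{equation}\label{eq:system}
(I+L_sG^i)a'+Rc=a,\qquad R^\top\big(G^ia'-G^jRc+G^ja\big)=0
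\end{equation}
has a unique solution $(a',c)$. Writing $a'=K^i_sa$, we have
\begin{equation}\label{eq:filter}
\EE\big[a^\top\zeta^j_{\le s}\,\big|\,\HH^i_s\big]=(K^i_sa)^\top\zeta^i_{\le s}+c^\top b^j_{<s},\qquad \alpha^i_s=K^i_s\,\iota_s(F^i_s)^\top .
\end{equation}
The block $\alpha^i_s[s]$ has rank $m_i$. In particular, $\rank M^i_{t,t}=m_it$.
\end{Proposition}

\begin{proof}
By induction $R$ has full column rank; for $s=0$ it is empty. Put $Z=(R^\top G^jR)^{-1}$. Given $\HH^i_s$, the path $\xi_{\le s}$ has precision and mean
\[
\Lambda=L_s+(G^i)^{-1}+RZR^\top\succ0,\qquad \Lambda^{-1}\big((G^i)^{-1}\zeta^i_{\le s}+RZb^j_{<s}\big).
\]
With $c_0=ZR^\top G^ja$ we have
\[
a^\top\zeta^j_{\le s}=c_0^\top b^j_{<s}+(a-Rc_0)^\top\xi_{\le s}+(a-Rc_0)^\top w^j_{\le s}.
\]
The last term is independent of $(\xi_{\le s},w^i_{\le s},R^\top w^j_{\le s})$. The conditional expectation therefore has the stated form, with
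\[
\Lambda G^ia'=a-Rc_0,\qquad c=c_0+ZR^\top G^ia'.
\]
These two equations are equivalent to \eqref{eq:system}. Since $\EE[\xi_s|\HH^i_s]=\EE[\zeta^j_s|\HH^i_s]$, taking $a=\iota_s(F^i_s)^\top$ gives the weights. In that case $c_0=0$, so $\alpha^i_s[s]=(G^i)^{-1}(\iota_s^\top\Lambda^{-1}\iota_s)(F^i_s)^\top$, which has rank $m_i$.
\end{proof}

The same operators describe the belief chain at time $t$. Define
\begin{equation}\label{eq:V}
a^{i,0}=\iota_t,\qquad a^{i,l+1}=K^i_ta^{j,l},\qquad V^i_l=\text{column space of }\big(R^i_t,\,a^{i,1},\dots,a^{i,l}\big).
\end{equation}
For $l\ge1$, the belief $\widehat x^{i,l}_t$ equals $(a^{i,l})^\top\zeta^i_{\le t}$ plus a linear function of $b_{<t}$. Hence $\lambda(t)$ is the least $l\ge 1$ with $V^i_{l+1}=V^i_l$ for both players. By \eqref{eq:system} we have $K^i_tR^j_t=0$, and so
\begin{equation}\label{eq:Vrec}
V^i_{l+1}=V^i_1+K^i_tV^j_l .
\end{equation}
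In particular, the spaces $V^i_l$ are constant for $l\ge\lambda(t)$.

\begin{Lemma}\label{lem:upper}
A feedback profile satisfies $d^i(t,T)\le\min\{(n-m_i)t,\ m_i(T-t)\}$ and $d^i(t,T)\le d^j(t,T)+n$. Consequently $d^i(t,T)\le D(t,T)+n$.
\end{Lemma}

\begin{proof}
The first bound follows from Lemma~\ref{lem:rank}, the size of $M^i_{t,T}$ and $\rank M^i_{t,t}=m_it$. For the second, let $Y=(\xi_{t-1},\sigma^j)$, with $\sigma^j$ as in \eqref{eq:linstat}. Given $(\zeta^i_{<t},b_{<t})$, the vector $Y$ is Gaussian with a deterministic covariance and a linear mean $\overline Y$. For $t\le s<T$, the variables $\xi_s$, $\zeta^i_s$ and $b^j_s$ are linear in $Y$, $b_{<t}$ and noises that are independent of the first $t$ rounds. So $\EE[\xi_s|\HH^i_s]$ is a function of $\overline Y$, $b_{<s}$ and $\zeta^i_t,\dots,\zeta^i_s$. Thus $\overline Y$ is sufficient. The last claim follows by combining the second bound with the first bound for each player.
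\end{proof}

\paragraph{Comparison with the recursion in \cite{hxy}.} Theorem 2.4 and Remark 2.5 of \cite{hxy} would give $d^i\le n$ and $\lambda=1$. The proof there chooses a correction gain $J^P_{t-1}$ to satisfy its equation (2.28),
\[
\widehat\Sigma^P_{t-1}-\widetilde\Sigma^{(P,E)}_{t-1}=J^P_{t-1}F^E_{t-1}\widehat\Sigma^{(P,E)}_{t-1}.
\]
At $t=1$ the left-hand side is the initial error covariance, which has rank $n$. The right-hand side has rank at most $m_E$, so there is no solution if $m_E<n$. This objection does not arise when both gains have rank $n$. Section~\ref{sec:example} gives a numerical instance of the discrepancy.

\section{Lower Bounds}\label{sec:lower}

Fix $1\le t<T$ and put $l_t=1+\lceil qt/(q+\mmin)\rceil$. Theorem~\ref{thm:main} will follow from two {\it rank conditions}:
\begin{itemize}
\item[(R1)] $\rank M^i_{t,T}\ge m_it+D(t,T)$ for both players;
\item[(R2)] $\dim V^i_{l_t}=n(t+1)$ for each player with $m_i=\mmax$.
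\end{itemize}
If $q=0$, both are immediate from Proposition~\ref{prop:filter}, so we assume $q\ge1$.

The recursion for the weights and the definitions \eqref{eq:V} are algebraic. They make sense for arbitrary symmetric matrices $\Omega,G^P,G^E$ over any field, provided that the systems \eqref{eq:system} for $s<T$ are successively nonsingular. We use this freedom to find one point at which the rank conditions hold.

\subsection{The Limit of Precise Signals}

Replace each $G^i$ by $\varepsilon G^i$. In the system at time $s$, write the $r$-th blocks of $a,a',c$ as $\varepsilon^{s-r}$ times new variables, and write $\alpha^j_h[r]$ as $\varepsilon^{h-r}$ times a new variable. We keep the same letters and put $\gamma[r]=\sum_{r\le h<s}\alpha^j_h[r]\,c[h]$. Then \eqref{eq:system} becomes
\begin{subequations}\label{eq:scaled}
\begin{align}
a'[r]-NG^ia'[r+1]+\varepsilon L_s[r,r]G^ia'[r]-\varepsilon^2N^\top G^ia'[r-1]+\gamma[r]&=a[r] &&(0\le r\le s),\\
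\sum_{r\le h}\varepsilon^{2(h-r)}\,\alpha^j_h[r]^\top\big(G^ia'[r]-G^j\gamma[r]+G^ja[r]\big)&=0&&(0\le h<s),
\end{align}
\end{subequations}
where $a'[-1]=a'[s+1]=0$. For $\varepsilon\ne0$ this substitution multiplies the rows and columns of our matrices by powers of $\varepsilon$, so it does not affect the rank conditions.

Now put $\varepsilon=0$ and $G^P=G^E=G$. We obtain $a'[s]=a[s]$, and hence $\alpha^i_s[s]=(F^i_s)^\top$. The remaining equations form the {\it limit system}
\begin{equation}\label{eq:limit}
a'[r]+\gamma[r]=a[r]+NGa'[r+1],\qquad F^j_rG\big(a'[r]-\gamma[r]+a[r]\big)=0\qquad(0\le r<s).
\end{equation}
It is solved for $r=s-1,s-2,\dots$ in turn. After $a'[r]$ is eliminated, the coefficient of $c[r]$ is $-2F^j_rG(F^j_r)^\top$. So the system is nonsingular when these matrices are invertible.

We shall use two symmetries. First, a change of basis in the column space $U^i_s$ of $(F^i_s)^\top$ multiplies $\alpha^i_s$ on the right by an invertible matrix and leaves all the operators $K$ unchanged. This holds for every $\varepsilon$. Second, for invertible $S$, the substitution
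\begin{equation}\label{eq:sym}
N\mapsto SNS^\top,\qquad G\mapsto S^{-\top}GS^{-1},\qquad F^i_s\mapsto F^i_sS^\top
\end{equation}
in \eqref{eq:limit} replaces $K^i_s$ by $SK^i_sS^{-1}$ and $\alpha^i_s$ by $S\alpha^i_s$. Both symmetries preserve the rank conditions.

\subsection{A Solvable Case}

Index the coordinates by $0,\dots,n-1$. Let $\JJ_k$ be the $k\times k$ matrix with ones on the antidiagonal and zeros elsewhere.

\begin{Lemma}\label{lem:model}
Let $\KK$ be a field of characteristic different from $2$, and let $m_P=m_E=m<n$. Take
\[
N=\JJ_n,\qquad G=\JJ_m\oplus\JJ_q,\qquad F^i_s=F=(I_m\ \ 0).
\]
Then the limit system over $\KK$ is nonsingular and satisfies {\rm(R1)} and {\rm(R2)}.
\end{Lemma}

\begin{proof}
The system is nonsingular because $FGF^\top=\JJ_m$. The players are symmetric, so we drop the index $i$. Put $\Pi=F^\top F$ and $C=NG$. Then $C$ is a cyclic shift: $Ce_k=e_{k+q}$ for $k<m$, and $Ce_k=e_{k-m}$ for $k\ge m$.

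\smallskip\noindent\underline{Step 1}: {\it Generating functions.} Define formal power series $\alpha(\tau)$ and $\kappa(\tau)$, of sizes $n\times m$ and $m\times m$, by
\begin{equation}\label{eq:alpha}
(I-\tau C)\alpha+\alpha\kappa=F^\top,\qquad F(\alpha-\alpha\kappa)=I_m,\qquad \kappa(0)=0.
\end{equation}
Here $\alpha(0)=F^\top$, and the later coefficients are determined one at a time because $2$ is invertible. At time $s$, encode a block vector by $a(\tau)=\sum_r a[r]\tau^{s-r}$. We claim that $\alpha_s$ is encoded by $\alpha$ modulo $\tau^{s+1}$. If this holds before time $s$, then $\gamma$ is encoded by $\alpha c$ with $c(0)=0$, and the limit system reads
\begin{equation}\label{eq:gen}
(I-\tau C)a'+\alpha c\equiv a,\qquad \Pi(a'-\alpha c+a)\equiv2\Pi a(0)\pmod{\tau^{s+1}}.
\end{equation}
For $a=F^\top$ this is solved by $(a',c)=(\alpha,\kappa)$, which proves the claim. Subtracting the two congruences gives
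\begin{equation}\label{eq:pencil}
(I-\Pi-\tau C)a'+(I+\Pi)\alpha c\equiv(I+\Pi)a-2\Pi a(0).
\end{equation}
For $(a,a',c)=(F^\top,\alpha,\kappa)$ this is an exact identity with right-hand side zero.

\smallskip\noindent\underline{Step 2}: {\it A rational parametrization.} Introduce a variable $y$ and set
\[
\rho=1-2y^n,\qquad \tau=-2y^q/\rho,\qquad \psi=(y^{n-1},\dots,y,1).
\]
The $k$-th entry of $\psi C$ is $y^{-q}\psi_k$ for $k<m$ and $y^m\psi_k$ for $k\ge m$. Since $-\tau y^{-q}=2/\rho$ and $1-\tau y^m=1/\rho$, we obtain
\[
\psi(I-\Pi-\tau C)=\rho^{-1}\psi(I+\Pi).
\]
Define $\phi(a)=\psi(I+\Pi)\,a(\tau(y))$, which is a power series in $y$. Multiplying the exact form of \eqref{eq:pencil} by $\psi$ gives $\phi(\alpha)(\rho^{-1}I+\kappa)=0$. The second factor equals $I$ at $y=0$, so it is invertible. This gives the first relation below, and \eqref{eq:pencil} then gives the second:
\begin{equation}\label{eq:phi}
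\phi(\alpha)=0,\qquad \phi(K_sa)\equiv\rho\,\big(\phi(a)-2\psi\Pi a(0)\big)\pmod{y^{q(s+1)}}.
\end{equation}

\smallskip\noindent\underline{Step 3}: {\it Condition} (R1). Let $(p_s)_{s<T}$ lie in the kernel of $M_{t,T}$, and put $p(\tau)=\sum_sp_s\tau^{T-1-s}$ and $h=T-t$. The coefficient of $\tau^{T-1-r}$ in $\alpha p$ is $\sum_s\alpha_s[r]p_s$, which vanishes for $r<t$. Hence
\[
\alpha p\equiv v\pmod{\tau^T}
\]
for a unique polynomial vector $v$ of degree less than $h$. The map $p\mapsto v$ is injective, because $\alpha(0)$ has full column rank.

The function $f=\rho^{h-1}\phi(v)$ is a polynomial in $y$ of degree less than $nh$. It is divisible by $y^{qT}$, since $\phi(\alpha)=0$. The map $v\mapsto f$ is also injective. Indeed, $\tau$ is a rational function of degree $n$, so $[\KK(y):\KK(\tau)]=n$, and $1,y,\dots,y^{n-1}$ are linearly independent over $\KK(\tau)$. It follows that
\[
\dim\ker M_{t,T}\le\max\{0,\ nh-qT\}=\max\{0,\ mT-nt\}.
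\]
Thus $\rank M_{t,T}\ge\min\{mT,nt\}=mt+D(t,T)$.

\smallskip\noindent\underline{Step 4}: {\it Condition} (R2). At time $t$, regard $\phi$ as a map from $\KK^{n(t+1)}$ to $\KK[y]/(y^{q(t+1)})$. The matrices $a^l$ of \eqref{eq:V} satisfy $a^0(\tau)=I$ and $a^l(0)=I$. By \eqref{eq:phi} and induction on $l\ge1$,
\[
\rho^{-1}\phi(a^l)\equiv\rho^{l-1}\psi(I-\Pi)-2\,(1+\rho+\dots+\rho^{l-2})\,\psi\Pi,
\]
where the sum is empty for $l=1$. The entries on the right are polynomials. Their degrees are $n(l-1)+k$ for $0\le k<q$ and, when $l\ge2$, also $n(l-2)+k$ for $q\le k<n$. As $l$ runs from $1$ to $l_t$, every degree below $n(l_t-1)+q$ occurs. Since $n(l_t-1)+q\ge q(t+1)$ and $\rho$ is a unit, $\phi$ maps $V_{l_t}$ onto $\KK[y]/(y^{q(t+1)})$.

The space $V_{l_t}$ also contains the $m(t+1)$ independent columns of $R_t$ and $a^1F^\top$. These are encoded by $\tau^k\alpha$ for $0\le k\le t$, so $\phi$ annihilates them. Therefore $\dim V_{l_t}\ge(q+m)(t+1)=n(t+1)$.
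\end{proof}

\subsection{Reduction to the Solvable Case}

We now work over $\mathbb C$; transposes involve no conjugation. Let $U=(U^P_s,U^E_s)_{s<T}$, a point in a product of Grassmannians. Call $(N,U)$ {\it good} if, for some symmetric $G$, the limit system is nonsingular and satisfies (R1) and (R2). Goodness is an open condition, since it asks that certain determinants be non-zero. By \eqref{eq:sym} it is invariant under $(N,U)\mapsto(SNS^\top,SU)$. We will use twice the fact that an open invariant set which contains a limit of points of an orbit contains that orbit.

\begin{Lemma}\label{lem:reduce}
Under Assumption~\ref{ass}, there is a complex symmetric $\Omega$ such that $(A^\top\Omega,U)$ is good.
\end{Lemma}

\begin{proof}
\underline{Step 1}: {\it Removing $A$.} The set of pairs $(A^\top,U)$ for which such an $\Omega$ exists is open. It is invariant under $(A^\top,U)\mapsto(SA^\top S^{-1},SU)$, as we see by replacing $\Omega$ with $S\Omega S^\top$. Make $A^\top$ upper triangular, apply $S=\diag(1,\theta,\dots,\theta^{n-1})$, and let $\theta\to\infty$. Then $A^\top$ tends to its diagonal, which is invertible. Each $U^i_s$ has a basis whose last non-zero coordinates are in distinct positions, so it tends to a coordinate subspace. We may therefore assume that $A$ is diagonal and that all $U^i_s$ are coordinate subspaces. Take $\Omega=A^{-1}$. It remains to show that $(I,U)$ is good.

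\smallskip\noindent\underline{Step 2}: {\it Equal ranks.} Suppose that $m_P=m_E=m$. Let $S$ be the shifted Fourier matrix
\[
S_{kk'}=n^{-1/2}\exp\big(\pi\sqrt{-1}\,k'(2k-n+1)/n\big),\qquad 0\le k,k'<n.
\]
Summing a geometric series gives $SS^\top=\JJ_n$. Every $m\times m$ minor of the first $m$ rows of $S$ is a non-zero multiple of a Vandermonde determinant with distinct nodes. So each $SU^i_s$ projects isomorphically onto the first $m$ coordinates. Next apply $\diag(\theta^{n-1},\theta^{n-3},\dots,\theta^{1-n})$, which fixes $\JJ_n$, and let $\theta\to\infty$. All the subspaces tend to the span of $e_0,\dots,e_{m-1}$. The limit is good by Lemma~\ref{lem:model}, and hence so is $(I,U)$.

\smallskip\noindent\underline{Step 3}: {\it Unequal ranks.} Suppose that $m_P>m_E$, the other case being symmetric. The subspaces now do not depend on $s$. Choose a set $X$ of $m_P-m_E$ coordinates that belong to $U^P$ but not to $U^E$. On the other $q+m_E$ coordinates both gains have rank $m_E$, and Step 2 supplies a matrix $G'$. The numbers $q$, $D(t,T)$ and $l_t$ are the same for this smaller problem.

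Take $G=G'\oplus I_X$. The limit system is then nonsingular and splits as a direct sum. On $X$ we have $\alpha^P_s[s]=I$. This summand therefore adds $(m_P-m_E)t$ to the rank of $M^P_{t,T}$, and it is entirely contained in $V^P_1$. So (R1) and (R2) hold.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\Omega$ and $G$ from Lemma~\ref{lem:reduce}. By continuity, for small $\varepsilon\ne0$ the systems \eqref{eq:scaled} are nonsingular and the rank conditions hold. The same is then true of the original systems \eqref{eq:system} with the complex data $(\Omega,\varepsilon G,\varepsilon G)$. Let $\Delta$ be a product of minors which certifies the rank conditions at this point.

By Cramer's rule and induction on $s$, the systems \eqref{eq:system} are nonsingular on a Zariski open set of symmetric triples $(\Omega,G^P,G^E)$, and $\Delta$ is a rational function on this set. We have just shown that $\Delta$ is not identically zero. By Proposition~\ref{prop:filter}, the set contains all real positive definite triples, so $\Delta\ne0$ at almost all of them. The map $W\mapsto W^{-1}$ preserves null sets. Taking a countable union, we obtain (R1) and (R2) for all $t<T$ outside a single null set.

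Lemma~\ref{lem:rank} and (R1) now give $d^i(t,T)\ge D(t,T)$, and Lemma~\ref{lem:upper} gives the upper bounds.

For the chain, let $m_i=\mmax$. The spaces $V^i_l$ increase with $l$ and are constant from $\lambda(t)$ on. So (R2) gives
\[
n(t+1)=\dim V^i_{\lambda(t)}\le\mmax\,t+n\lambda(t),
\]
which is the lower bound on $\lambda(t)$. If the ranks are equal, (R2) holds for both players and $\lambda(t)\le l_t$. Otherwise \eqref{eq:Vrec} shows that $V^j_l$ is constant for $l\ge l_t+1$, and $\lambda(t)\le l_t+1$.
\end{proof}

\section{Equilibrium Solution}\label{sec:nash}

In a general game a player may gain by distorting her opponent's estimate, and we do not claim that a feedback profile is always an equilibrium. We now show that every sequence of gains does arise in equilibrium in a suitable game.

\paragraph{Cost Function.} Let $B^P=B^E=0$ and $\Omega_0\succ0$. In the {\it tracking game}, player $i$ minimizes
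\begin{equation}\label{eq:cost}
J^i=\EE\sum_{t=0}^{T-1}\big|u^i_t-F^i_tx_t\big|^2 .
\end{equation}
These costs fit the mixed setting of \cite[Section 4]{hxy}. To see this, store the last actions as fully observed coordinates and charge $\frac12|u^i_t|^2+\frac12|u^i_t-2F^i_tA^{-1}x_{t+1}|^2$ per round. The expected total differs from \eqref{eq:cost} by a constant.

A deviation may be any measurable policy with square-integrable actions. In a {\it $\delta$-Nash equilibrium}, no deviation saves more than $\delta$.

\begin{Theorem}[Nash Equilibrium]\label{thm:nash}
Suppose that Assumption~\ref{ass} holds. Fix $T$ and covariances outside the null set of Theorem~\ref{thm:main}.
\begin{itemize}
\item[(i)] The profile $u^i_t=F^i_t\widehat x^i_t$ is a Nash equilibrium of the tracking game. Every linear Nash equilibrium produces the same actions, and hence satisfies the conclusions of Theorem~\ref{thm:main}.
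\item[(ii)] There is a $\delta>0$ such that every linear $\delta$-Nash equilibrium has $d^i(t,T)\ge D(t,T)$ for both players and all $1\le t<T$.
\item[(iii)] If the costs are replaced by the expectations of any sufficiently close quadratic forms in $(x_{\le T},u_{<T})$, the game has a linear Nash equilibrium satisfying the same inequalities.
\end{itemize}
\end{Theorem}

\begin{Remark}
Part (iii) covers games in which the players care about each other's actions, for instance through a small penalty on disagreement. The neighbourhood in (iii) and the constant in (ii) depend on $T$ and on the parameters, and we give no rates for them. Nonlinear equilibria are not considered.
\end{Remark}

\begin{proof}
By substituting for a player's own past actions, we can write a linear profile as $u^i_s=\Theta^i_s(z^i_{\le s},u^j_{<s})$ with linear maps $\Theta^i_s$. In \eqref{eq:weights} we may then take $b^i_s=\Theta^i_s(z^i_{\le s},0)$. Whatever policy player $i$ uses against $\Theta^j$, her information is equivalent to $(z^i_{\le s},b^j_{<s})$, and this vector does not depend on her policy. Her cost is therefore a constant plus
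\begin{equation}\label{eq:regret}
\sum_{s<T}\EE\big|u^i_s-F^i_s\,\EE[x_s\,|\,z^i_{\le s},b^j_{<s}]\big|^2 .
\end{equation}
Part (i) follows, with uniqueness by induction on $s$.

Let $\Theta^*$ be this equilibrium. Under $\Theta^*$, the coefficient of $z^j_r$ in $u^j_r$ has full row rank. Hence the vectors $(z^i_{\le s},u^j_{<s})$ and $(z^i_{\le s},b^j_{<s})$ have nonsingular covariances. Moreover, Lemma~\ref{lem:rank} and the lower semicontinuity of rank show that every $\Theta$ near $\Theta^*$ satisfies
\[
d^i(t,T)\ge\rank M^i_{t,T}-m_it\ge D(t,T).
\]

For (ii), take a sequence of linear $\delta$-Nash equilibria with $\delta\to0$, and suppose that $\Theta_{<s}\to\Theta^*_{<s}$. The covariance of $(z^i_{\le s},u^j_{<s})$ then has a nonsingular limit. So the regression coefficients of $F^i_sx_s$ on this vector tend to $\Theta^{*i}_s$. By \eqref{eq:regret} they differ from $\Theta^i_s$ by $O(\sqrt\delta)$. By induction $\Theta\to\Theta^*$, which proves (ii).

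For (iii), let $\Theta^j$ be near $\Theta^{*j}$. As a function of her stacked actions $u$, player $i$'s cost is a constant plus $\EE[u^\top Qu-2u^\top\eta]$. Here $Q$ is symmetric and near $I$, and $\eta$ is linear in $x_0$ and the noises. Among linear policies there is a unique minimizer, whose coefficients depend smoothly on $\Theta^j$ and the costs. Its normal equations say that $(Qu-\eta)_s$ is uncorrelated with $(z^i_{\le s},b^j_{<s})$. These variables are centred and jointly Gaussian, so $\EE[(Qu-\eta)_s|\HH^i_s]=0$. By convexity, the minimizer is optimal among all policies.

We thus have a smooth best-response map $\Theta\mapsto\mathcal B(\Theta)$. For the costs \eqref{eq:cost}, its component at time $s$ depends only on $\Theta_{<s}$, so its derivative is nilpotent. The implicit function theorem applied to $\Theta-\mathcal B(\Theta)$ gives a fixed point near $\Theta^*$ for all nearby costs.
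\end{proof}

\section{Example: Bargaining with Two Factors}\label{sec:example}

In \cite[Appendix B]{hxy}, the value of a good is the sum of two factors that follow independent random walks. The buyer and the seller measure both factors, and each makes one offer per round. All covariances for the factors in that experiment are multiples of the identity, as in item 4 of Remark~\ref{rem:main}. We keep the model and change the covariances to
\begin{equation}\label{eq:example}
A=I_2,\qquad W=\diag(1,2),\qquad G^P=G^E=3I_2,\qquad \Omega_0\in\{0,I_2\}.
\end{equation}

\begin{Theorem}\label{thm:example}
Under \eqref{eq:example}, let every gain be a non-zero multiple of $(1,1)$. Then, for all $1\le t<T$ and $i=P,E$, the feedback profile satisfies
\[
d^i(t,T)=\min\{t,\ T-t\},\qquad \lambda(t)=1+\lceil t/2\rceil .
\]
\end{Theorem}

\begin{proof}
By the first symmetry of Section~\ref{sec:lower}, we may take all gains equal to $(1,1)$. Use \eqref{eq:scaled} with $\varepsilon=3$ and $G^P=G^E=I$. The data lie in the ring $\mathbb Z_{(3)}$ of rationals whose denominators are prime to $3$. Modulo $3$ we obtain the limit system over $\mathbb F_3$, with $N=\diag(1,-1)$ and $G=I$. Apply \eqref{eq:sym} with
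\[
S=-\begin{pmatrix}1&1\\1&-1\end{pmatrix}.
\]
The gains become $(1,0)$, and $(N,G)$ becomes $(-\JJ_2,-I)$. Changing the signs of both $N$ and $G$ does not alter the solutions of \eqref{eq:limit}. So Lemma~\ref{lem:model} applies with $\KK=\mathbb F_3$, $n=2$ and $m=1$.

By induction on $s$, each system \eqref{eq:scaled} has coefficients in $\mathbb Z_{(3)}$ and a determinant that is a unit there. Its solutions for data in $\mathbb Z_{(3)}$ therefore lie in $\mathbb Z_{(3)}$ and reduce to the solutions over $\mathbb F_3$. A minor that is non-zero modulo $3$ is non-zero. Hence (R1) and (R2) hold, and we conclude as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\paragraph{The First Correction.} Take the flat prior, $B^P=B^E=0$ and $u^i_t=(1,1)\widehat x^i_t$. Then $u^i_0=(1,1)z^i_0$, and \eqref{eq:system} gives
\[
u^P_1=\tfrac1{179}\big[(51,39)\,z^P_0+(83,95)\,z^P_1+45\,u^E_0\big].
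\]
The recursion of \cite[Theorem 2.4]{hxy} would put the weights $(5/11,\,7/13)$ on $z^P_1$. Note also that $(51,39)$ is not proportional to $(1,1)$. Player $P$ needs a combination of her first measurements that her first offer did not contain. Theorem~\ref{thm:example} shows that such combinations accumulate, one per round, until half of the negotiation is over.

\begin{thebibliography}{99}
\bibitem{bab} S. Babichenko. Forecasting and manipulating the forecasts of others. arXiv:2603.12140, 2026.
\bibitem{cj} R. Chahrour and K. Jurado. Revisiting the forecasts of others. Working paper, 2024.
\bibitem{gss} Y. Guan, I. Shames and T. H. Summers. Best response dynamics for zero-sum dynamic games with partial-asymmetric information. arXiv:2608.13755, 2026.
\bibitem{hxy} B. Hambly, R. Xu and H. Yang. Linear-quadratic Gaussian games with asymmetric information: Belief corrections using the opponents actions. arXiv:2307.15842, 2023.
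\bibitem{ha} N. Heydaribeni and A. Anastasopoulos. Structured equilibria for dynamic games with asymmetric information and dependent types. arXiv:2009.04253, 2020.
\bibitem{hk} B. L. Ho and R. E. Kalman. Effective construction of linear state-variable models from input/output functions. {\it Regelungstechnik}, 14:545--548, 1966.
\bibitem{ht} Z. Huo and N. Takayama. Rational expectations models with higher-order beliefs. {\it Review of Economic Studies}, accepted 2024.
\bibitem{lessard} L. Lessard and S. Lall. Optimal control of two-player systems with output feedback. arXiv:1303.3644, 2013.
\bibitem{mahler} K. Mahler. Perfect systems. {\it Compositio Mathematica}, 19:95--166, 1968.
\bibitem{mr} I. Makarov and O. Rytchkov. Forecasting the forecasts of others: Implications for asset pricing. {\it Journal of Economic Theory}, 147:941--966, 2012.
\bibitem{nuttall} J. Nuttall. Asymptotics of diagonal Hermite--Pad\'e polynomials. {\it Journal of Approximation Theory}, 42:299--386, 1984.
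\bibitem{townsend} R. M. Townsend. Forecasting the forecasts of others. {\it Journal of Political Economy}, 91:546--588, 1983.
\bibitem{vasal} D. Vasal and A. Anastasopoulos. Signaling equilibria for dynamic LQG games with asymmetric information. arXiv:1606.04960, 2016.
\end{thebibliography}

\end{document}
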